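# A SHORT EXISTENCE PROOF FOR PIECEWISE CONTINUOUS OPTIMAL CONTROLS WITH POSITIVE SWITCHING AND RATE COSTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Noussair's theorem that an optimal control exists when positive costs are attached to the number of discontinuities of the control and to its greatest slope. The setting is his: a fixed horizon, bounded control values and trajectories, regular dynamics, a non-negative continuous running cost, and at least one admissible control of finite slope. Multiplying each control by a polynomial that vanishes at its discontinuities reduces the proof to one application of the Arzelà–Ascoli theorem. Either cost may be replaced by a prescribed bound.

## 1. Introduction

Fix $T\in(0,\infty)$, and let a state $x(t)\in\mathbb R^n$ be governed by

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0. \tag{1}$$

A control $u:[0,T]\to\mathbb R^r$ is *admissible* if it is piecewise continuous (it has finitely many discontinuities, and its one-sided limits exist) and $u(t)\in M(t)$ for every $t$. The sets $M(t)$ are non-empty and compact, and lie in a fixed ball $|v|\le L$. Such a ball exists when $M$ is piecewise continuous in the Hausdorff metric, as is assumed in [1]. We need no continuity of $M$.

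The function $f$ is continuous, is continuously differentiable in $x$, and satisfies

$$(x,f(t,x,v))\le C(1+|x|^2)\qquad (t\in[0,T],\ x\in\mathbb R^n,\ v\in M(t)). \tag{2}$$

Along a solution of (1), the derivative of $\log(1+|x|^2)$ is then at most $2C$. Hence each admissible control has exactly one trajectory on $[0,T]$, and all trajectories obey a common bound $|x(t)|\le C_1$. They also have a common Lipschitz constant, namely the maximum $B$ of $|f(t,x,v)|$ for $t\in[0,T]$, $|x|\le C_1$, $|v|\le L$.

The cost of a control is

$$I(u)=\int_0^T f_0(t,x(t),u(t))\,dt+\gamma_1N(u)+\gamma_2S(u),\qquad \gamma_1,\gamma_2\ge0. \tag{3}$$

Here $f_0(t,x,v)$ is non-negative and continuous on the set where $t\in[0,T]$, $|x|\le C_1$, $v\in M(t)$. The integer $N(u)$ counts the discontinuities of $u$ in $[0,T]$, and

$$S(u)=\sup\left\{\frac{|u(b)-u(a)|}{b-a}:\ a<b,\ u\text{ continuous on }[a,b]\right\}.$$

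Write $\Omega$ for the class of admissible controls for which $S(u)$ is finite.

Noussair [1, Theorem 3] proved that $I$ attains its infimum on $\Omega$. His proof tacitly requires $\gamma_1,\gamma_2>0$, and it takes the zero control to be admissible. We need only $\Omega\ne\emptyset$ in place of the second assumption. The first cannot be omitted (Remark 2). Our proof also covers his two variants in which only one of the costs is present [1, Remark 3, I and II].

Switching costs had been studied earlier by Blatt [2]. Existence theorems were later obtained for a total variation cost by Matula [3] and by Caponigro, Ghezzi, Piccoli and Trélat [4], and for a Darboux–Goursat system by Idczak, Kibalczyc and Walczak [5].

The difficulty is that the discontinuities move along a minimizing sequence, so the controls need not be equicontinuous. The proof in [1], the only published proof of the theorem known to us, removes shrinking neighbourhoods of the limiting switching times. It applies the Arzelà–Ascoli theorem on each remaining set, patches the limits together and takes a diagonal sequence. This is written out for scalar controls with one discontinuity that tends to an interior point. A second lemma treats the trajectories by a Gronwall estimate. One could instead obtain a limit control from Helly's selection theorem, or from Ambrosio's compactness theorem for special functions of bounded variation [6, Chapter 4]. That delegates the difficulty to a compactness theorem for discontinuous functions, and the trajectories must still be treated.

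Here we remove the discontinuities themselves. The product of a control with a polynomial vanishing at its discontinuities is Lipschitz on all of $[0,T]$. The one application of the Arzelà–Ascoli theorem that makes the trajectories converge therefore serves for the controls as well. The exhaustion, the diagonal sequence and the stability estimate all disappear. Switching times that merge or tend to an endpoint need no separate treatment.

The use of a minimizing sequence with convergent switching times is taken from [1], and Lemma 1 isolates the elementary step in formulas (8)–(10) there. Passing to the limit in the integral form of (1) is standard; see [7]. The multiplier imitates the familiar device of clearing the poles of a meromorphic function. Our contribution is its use in this problem.

Apart from the Bolzano–Weierstrass theorem, bounded convergence and Fatou's lemma, we use only the simplest form of the Arzelà–Ascoli theorem: *a uniformly bounded sequence of maps $[0,T]\to\mathbb R^d$ with a common Lipschitz constant has a uniformly convergent subsequence.*

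## 2. Main results

**LEMMA 1.** *Let $D\subset[0,T]$ be finite, and suppose that $g:[0,T]\to\mathbb R^r$ satisfies*

$$|g(b)-g(a)|\le c\,(b-a) \tag{4}$$

*whenever $[a,b]\subset[0,T]\setminus D$. Then (4) holds for every interval $[a,b]$ on which $g$ is continuous.*

**PROOF.** Cut $[a,b]$ at the points of $D$. For each piece $[a',b']$, apply (4) to $[a'+\epsilon,b'-\epsilon]$ and let $\epsilon\downarrow0$. Add the resulting inequalities. ∎

**THEOREM 2** (*Existence of an optimal control*). *Assume the hypotheses of Section 1.*

(a) *If $\gamma_1,\gamma_2>0$ and $\Omega\neq\emptyset$, then $I$ attains its infimum on $\Omega$.*

(b) *More generally, let $K_1,K_2\in[0,\infty]$, with $K_i$ finite whenever $\gamma_i=0$. If*

$$\Omega'=\{u\in\Omega:\ N(u)\le K_1,\ S(u)\le K_2\}$$

*is non-empty, then $I$ attains its infimum on $\Omega'$.*

**PROOF.** Part (a) is the case $K_1=K_2=\infty$ of (b). Let $m=\inf_{\Omega'}I$. We may suppose $m<\infty$, since otherwise every member of $\Omega'$ is optimal. Take $u_j\in\Omega'$ of finite cost with $I(u_j)\to m$, and let $x_j$ be their trajectories.

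Since $f_0\ge0$, each of the sequences $N(u_j)$ and $S(u_j)$ is bounded, through its cost or through its constraint. Passing to a subsequence, we may assume that

- $N(u_j)=k$ is constant and $S(u_j)\to s$;
- the discontinuities $t_{j1},\dots,t_{jk}$ of $u_j$ converge to points $t_1,\dots,t_k$ of $[0,T]$, not necessarily distinct;
- $u_j$ converges at each point of the finite set $D=\{t_1,\dots,t_k\}$.

*Convergence.* Put

$$p_j(t)=\prod_{i=1}^k(t-t_{ji}),\qquad w_j=p_ju_j,$$

an empty product being $1$. The coefficients of $p_j$ converge, so one constant $A$ bounds all $|p_j|$ and $|p_j'|$ on $[0,T]$. The function $w_j$ is continuous on $[0,T]$, because $u_j$ is bounded and $p_j$ vanishes wherever $u_j$ is discontinuous. If $[a,b]$ contains no discontinuity of $u_j$, then

$$|w_j(b)-w_j(a)|\le A\,|u_j(b)-u_j(a)|+L\,|p_j(b)-p_j(a)|\le A\,(S(u_j)+L)(b-a).$$

By Lemma 1, $w_j$ has Lipschitz constant $A(S(u_j)+L)$ on all of $[0,T]$.

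The pairs $(x_j,w_j)$ are thus uniformly bounded and have a common Lipschitz constant. By the Arzelà–Ascoli theorem we may assume that they converge uniformly. For $t\notin D$ the limit of $p_j(t)$ is non-zero, so $u_j(t)$, which equals $w_j(t)/p_j(t)$ for large $j$, converges. Convergence on $D$ has already been arranged. Hence

$$x^*(t)=\lim_j x_j(t),\qquad u^*(t)=\lim_j u_j(t)$$

exist for every $t\in[0,T]$.

*Admissibility.* Since $M(t)$ is closed, $u^*(t)\in M(t)$. An interval $[a,b]$ disjoint from $D$ contains no discontinuity of $u_j$ when $j$ is large, so

$$|u^*(b)-u^*(a)|\le\lim_j S(u_j)\,(b-a)=s\,(b-a).$$

Thus $u^*$ is continuous outside $D$ and, by Cauchy's criterion, has one-sided limits at the points of $D$. With Lemma 1 this gives

$$N(u^*)\le k\le K_1,\qquad S(u^*)\le s\le K_2, \tag{5}$$

and therefore $u^*\in\Omega'$.

*Optimality.* In the equation

$$x_j(t)=x_0+\int_0^t f(\tau,x_j(\tau),u_j(\tau))\,d\tau$$

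the integrands are bounded by $B$ and converge pointwise to $f(\tau,x^*(\tau),u^*(\tau))$. Hence $x^*$ is the trajectory of $u^*$. By Fatou's lemma and (5),

$$I(u^*)\le\liminf_j\int_0^T f_0(t,x_j(t),u_j(t))\,dt+\gamma_1k+\gamma_2s=\lim_j I(u_j)=m.$$

So $u^*$ is optimal. ∎

**Remark 1.** Part (a) is Theorem 3 of [1]. Problem I of [1, Remark 3] is the case $\gamma_1>0=\gamma_2$, $K_1=\infty$, $K_2<\infty$ of (b). Problem II is the case $\gamma_2>0=\gamma_1$, $K_1=0$, $K_2=\infty$.

Differentiability of $f$ served only to make trajectories unique. It may therefore be replaced, as in [1, Remark 1], by a Lipschitz condition in $x$ whose constant is an integrable function of $t$. The proof is also unchanged if $f_0$ is merely non-negative and lower semicontinuous.

**Remark 2.** Part (a) is false if either weight is allowed to vanish. Take $n=r=1$, $T=1$, $M(t)=[-1,1]$ and

$$\dot x=u,\qquad x(0)=0,\qquad f_0=x^2+1-u^2.$$

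No control has zero cost, for that would require both $x\equiv0$ and $|\dot x|=1$ almost everywhere. Now choose

$$u_j(t)=\operatorname{sgn}(\sin2\pi jt)\quad\text{if }\gamma_1=0,\qquad\text{or}\qquad u_j(t)=\tanh(j\sin2\pi jt)\quad\text{if }\gamma_2=0.$$

The first choice has $S(u_j)=0$ and the second has $N(u_j)=0$, so only the integral contributes to (3). In both cases $u_j\in\Omega$ has period $1/j$ and mean zero, whence $|x_j|\le1/j$. The integral of $1-u_j^2$ is zero in the first case. In the second it equals $\int_0^1\operatorname{sech}^2(j\sin2\pi t)\,dt$, which tends to zero. The infimum is therefore zero and is not attained.

Nor does $\Omega\neq\emptyset$ follow from the other hypotheses. If $M(t)=\{\sqrt t\}$, the only admissible control has $S(u)=\infty$.
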